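# Singular Radii in Minimax Deconvolution Under Radial Symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Bak and Koo showed that bounded radial Sobolev densities on the plane can be deconvolved at the univariate rate everywhere except at the origin. This paper determines, for radial errors, how far that conclusion extends to densities with a pole at the center. We consider radial densities on $\mathbb R^d$, $d\ge2$, that are $O(1+|x|^{-\gamma})$ with $0<\gamma<d$ and are $\alpha$-Hölder near the radius of interest. The error law is radial, and its characteristic function has no zeros and exact order $|\xi|^{-\beta}$. The slowest pointwise minimax rate among such laws is $N^{-2\alpha/(2\alpha+2\beta+1+\kappa)}$, where $\kappa=[\gamma-\max(\beta,d-1-\beta)]_+$, with an exact logarithmic correction in one boundary case. An explicit mixture produces this rate at any prescribed radius. For $0<\theta<\gamma-\beta$, the radii that lose at least $\theta$ dimensions form a set of Hausdorff dimension at most $\min(1,\gamma-\beta-\theta)$. When $\beta>(d+1)/2$, one error density attains this bound for all such $\theta$. If also $\gamma>\beta+1$, it makes almost every point of an annulus singular.

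**INDEX TERMS** Deconvolution, Hankel transform, Hausdorff dimension, minimax lower bound, radial symmetry.

## I. INTRODUCTION

A radial density is determined by a function of one variable, so one expects to estimate it at a univariate rate. Bak and Koo [1] established this for deconvolution on the plane. For radial Sobolev densities of smoothness greater than one and radial ordinary smooth errors, the pointwise minimax rate is univariate, and the origin is the only singular point.

Reference [1] points to two extensions. One is the passage to $\mathbb R^d$. The other places a Hölder condition on the density of the radius $|X|$, and there the authors leave open whether dimensionality reduction and singular points occur in the same way. Both extensions lead to unbounded densities. A radial Sobolev density of fixed smoothness can have a pole at the origin once $d$ is large. If the density of $|X|$ is positive at zero, then the density of $X$ has a pole of order $d-1$.

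This paper shows that a pole at the center can slow down estimation far from the center, and finds exactly when this is possible for radial errors. Let $\gamma$ be the order of the pole, $\alpha$ the local Hölder smoothness, and $\beta$ the degree of ill-posedness. The univariate rate for the squared risk is $N^{-2\alpha/(2\alpha+2\beta+1)}$. For the least favorable radial error law, the dimension $1$ in this rate becomes $1+\kappa$, where

$$\kappa=\big[\gamma-\max(\beta,\;d-1-\beta)\big]_+ .\tag{1}$$

A logarithm appears when $\gamma=\beta\ge(d-1)/2$. The upper and lower bounds match up to constants in all cases.

The two extensions therefore have opposite outcomes for radial errors. The Sobolev upper bound of [1] holds in every dimension and for every smoothness above $1/2$. For the Hölder class of radius densities, the univariate rate can fail at any prescribed radius whenever $0<\beta\le d-1$.

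The mechanism is as follows. An error law with some mass near the sphere of radius $r$ couples that sphere to the origin. The signal density can then be perturbed on the sphere, and elsewhere, so that the effects on the observed density nearly cancel outside a small ball at the origin. The pole hides what remains. Smooth errors flatten the pole, which explains the threshold $\beta$ in (1). For rough errors, positivity of the error law forces the coupling to be weak, which explains the threshold $d-1-\beta$.

We also bound the Hausdorff dimension of the set of singular radii for every radial error law with $\beta<\gamma$. The bound is attained when $(d+1)/2<\beta<\gamma$.

Section II reviews related work, and Section III fixes the notation. The rates are stated in Section IV and the dimension results in Section V. Section VI lists the remaining questions. All proofs are in the Appendix.

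## II. OVERVIEW OF THE LITERATURE

The classical pointwise deconvolution rates are due to Fan [2]; see also [3]. Dimensionality reduction for directly observed elliptical data was studied in [4] and [5]. The closest work to ours is [1], from which we take the generalized translation and the radial deconvolution estimator. Its variance bounds rest on the boundedness of the signal density, so our lower bounds do not conflict with its theorems.

Lepski and Willer [6] showed that boundedness affects global $L_p$ deconvolution rates over Nikol'skii classes. In one dimension, zeros of the error characteristic function can slow the rate [7], to an extent that depends on the tails of the signal [8], [9]. The deconvolution kernels in [8] and [9] contain distant translates of a local kernel, which resembles the coupling used here. Our error laws have no Fourier zeros. Rates that differ between the origin and other points also occur with multiplicative errors [10].

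The pointwise bound for radial Sobolev functions is a form of the radial lemma of Strauss [11]. Testing against Frostman measures is a standard way to bound exceptional sets, as in [12]. Our use of well-distributed bumps at many scales follows constructions in multifractal analysis such as [13].

## III. PRELIMINARIES

Let $d\ge2$, $q=(d-1)/2$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. For a radial function $g$, we write $g(s)$ for its value on $|x|=s$ and $g^{(k)}(s)$ for the derivatives of this profile. Constants implied by $\lesssim$ and $\asymp$ may depend on the fixed parameters and on the error law. They do not depend on the sample size, the bandwidth, or the frequency scale. A bound containing $M$ holds for every $M\ge0$, with a constant depending on $M$.

Write $\mathcal Fg(\xi)=\int g(x)e^{i\xi\cdot x}dx$ and $\rho=|\xi|$. Let $\sigma_r$ be the uniform law on the sphere of radius $r$. Then $\mathcal F\sigma_r(\xi)=J(r\rho)$, where $J$ is the normalized Bessel function, and the generalized translation is $T_rg=\sigma_r*g$. The radial inversion formula is

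$$g(s)=c_d\int_0^\infty\mathcal Fg(\rho)J(s\rho)\rho^{2q}\,d\rho .\tag{2}$$

We use the following standard estimates [14], [15]. For every multi-index $a$ and every $k\ge0$,

$$|\partial^a\mathcal F\sigma_1(\xi)|\lesssim\langle\xi\rangle^{-q},\qquad |J^{(k)}(t)|\lesssim\langle t\rangle^{-q}.\tag{3}$$

Moreover, for $t\ge0$,

$$J(t)=\operatorname{Re}\{e^{it}A(t)\},\qquad |A^{(k)}(t)|\lesssim\langle t\rangle^{-q-k},\tag{4}$$

and, with $c_d'>0$,

$$J(t)=c_d't^{-q}\cos(t-q\pi/2)+O(t^{-q-1}),\qquad t\to\infty.\tag{5}$$

For $b>0$, let $G_b$ be the probability density with $\mathcal FG_b=\langle\xi\rangle^{-b}$, and let $G_0$ be the point mass at zero. Each $G_b$ is bounded away from the origin, in the sense that it is bounded on $\{|x|\ge s\}$ for every $s>0$. For $0<b<d$ we have $G_b(x)\lesssim|x|^{b-d}$, and the reverse inequality holds for $|x|\le1$ [16, Ch. V].

We observe $Y_n=X_n+\varepsilon_n$ for $n=1,\dots,N$. All the $X_n$ and $\varepsilon_n$ are independent, $X_n$ has a radial density $f$, and $\varepsilon_n$ has a known law $\mu$. For $\beta>0$, let $\mathcal E_\beta$ be the set of probability laws satisfying

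$$|\mathcal F\mu(\xi)|\asymp\langle\xi\rangle^{-\beta},\qquad\xi\in\mathbb R^d.$$

This is the ordinary smoothness condition of [1] together with its assumption that there are no zeros.

Let $\alpha,Q,r>0$ and $0<\gamma<d$. The class $\mathcal P_{\alpha,\gamma}(r,Q)$ consists of the radial densities with

$$f(x)\le Q(1+|x|^{-\gamma}),\qquad\|f\|_{C^\alpha[r/2,\,2r]}\le Q.$$

Here the $C^\alpha$ norm of the profile controls its derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder seminorm of the last one. The minimax risk is

$$R_N(\mu,r)=\inf_{\tilde f}\ \sup_{f\in\mathcal P_{\alpha,\gamma}(r,Q)}\mathbb E\big[\tilde f-f(r)\big]^2 .$$

We also use two global classes. The class $\mathcal H_\alpha(Q)$ consists of the radial densities for which the density of $|X|$ has $C^\alpha(0,\infty)$ norm at most $Q$. The class $\mathcal S_\alpha(Q)$ consists of the radial densities with $\|\Delta^{\alpha/2}f\|_2\le Q$, as in [1].

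## IV. MINIMAX DECONVOLUTION OF RADIAL DENSITIES WITH A POLE

With $\kappa$ as in (1), define

$$\Gamma_N=\begin{cases}(\log N/N)^{\frac{2\alpha}{2\alpha+2\beta+1}},&\text{if }\gamma=\beta\ge q,\\[2pt] N^{-\frac{2\alpha}{2\alpha+2\beta+1+\kappa}},&\text{otherwise.}\end{cases}$$

### A. UPPER BOUND

Let $K$ be a real radial Schwartz function with $\mathcal FK=1$ for $\rho\le1$ and $\mathcal FK=0$ for $\rho\ge2$. Put $K_h=h^{-d}K(\cdot/h)$. When $1/h$ is a power of two, define

$$\hat f(r)=\frac1N\sum_{n=1}^N T_rL(Y_n),\qquad\mathcal FL(\xi)=\frac{\mathcal FK(h\xi)}{\overline{\mathcal F\mu(\xi)}}.\tag{6}$$

For radial $\mu$, this is the estimator of [1, Sec. V-C] with a band-limited kernel.

*Theorem 1:* Let $\mu\in\mathcal E_\beta$, and suppose that $\mu$ is radial or that $\beta\ge q$. If $h^{2\alpha}\asymp\Gamma_N$, then for every $r>0$,

$$\sup_{f\in\mathcal P_{\alpha,\gamma}(r,Q)}\mathbb E\big[\hat f(r)-f(r)\big]^2\lesssim\Gamma_N .$$

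No condition on the derivatives of $\mathcal F\mu$ or on the tails of $\mu$ is needed.

### B. LOWER BOUND AT A PRESCRIBED RADIUS

For $r>0$ and $b\ge[\beta-q]_+$, consider the mixture

$$\mu_{r,b}=(1-\tau)G_\beta+\tau\,T_rG_b .$$

*Theorem 2:* Let $\tau>0$ be sufficiently small, depending only on $d,\beta,b,r$. Then $\mu_{r,b}$ is a radial member of $\mathcal E_\beta$, and the following hold as $N\to\infty$.

(a) If $b=[\beta-q]_+$, then $R_N(\mu_{r,b},r)\gtrsim\Gamma_N$.

(b) If $\beta\le q$ and $0<2b<\kappa$, then $R_N(\mu_{r,b},r)\gtrsim N^{-2\alpha/(2\alpha+2\beta+1+\kappa-2b)}$.

For $\gamma=d-1$, both bounds also hold for the minimax risk over $\mathcal H_\alpha(Q)$.

The law in (a) has a density when $\beta>q$. When $\beta\le q$, it puts mass $\tau$ on a sphere, and part (b) shows that laws with densities come arbitrarily close to the same exponent.

By Theorems 1 and 2, the univariate rate is attainable for every radial $\mu\in\mathcal E_\beta$ if and only if

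$$\gamma\le d-1-\beta\ \ \text{ when }\beta<q,\qquad\qquad\gamma<\beta\ \ \text{ when }\beta\ge q .$$

For $G_\beta$ itself, the univariate rate is attained for all $\gamma<d$ and $r>0$; see the remark in Appendix A. Thus, when $\kappa>0$, an arbitrarily small known admixture makes the rate polynomially slower without changing $\beta$.

### C. THE SOBOLEV CLASS AND THE CLASS OF RADIUS DENSITIES

*Corollary 1:* Let $\alpha>1/2$ and $r>0$, and let $\mu$ be as in Theorem 1. If $h\asymp N^{-1/(2\alpha+2\beta)}$, then

$$\sup_{f\in\mathcal S_\alpha(Q)}\mathbb E\big[\hat f(r)-f(r)\big]^2\lesssim N^{-\frac{2\alpha-1}{2\alpha+2\beta}}.$$

*Corollary 2:* Let $r>0$. Among radial $\mu\in\mathcal E_\beta$, the slowest minimax rate for estimating $f(r)$ over $\mathcal H_\alpha(Q)$ is

$$\begin{cases}N^{-2\alpha/(2\alpha+3\beta+1)},&0<\beta\le q,\\ N^{-2\alpha/(2\alpha+\beta+d)},&q\le\beta<d-1,\\ (\log N/N)^{2\alpha/(2\alpha+2\beta+1)},&\beta=d-1,\\ N^{-2\alpha/(2\alpha+2\beta+1)},&\beta>d-1.\end{cases}$$

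## V. THE SIZE OF THE SET OF SINGULAR RADII

The error law in Theorem 2 depends on $r$. We now fix the law and let the radius vary. Define the number of dimensions lost at $r$ by

$$\theta_\mu(r)=\inf\Big\{\theta\ge0:\ R_N(\mu,r)=O\big(N^{-\frac{2\alpha}{2\alpha+2\beta+1+\theta}}\big)\Big\}.$$

We call $r$ singular if $\theta_\mu(r)>0$. This means that the risk exceeds the univariate rate by a power of $N$ along a sequence of sample sizes. Hausdorff dimension is denoted by $\dim_H$.

*Theorem 3:* Let $\mu\in\mathcal E_\beta$ be radial, and let $\beta<\gamma<d$. Then $\theta_\mu(r)\le[\gamma-\beta-1]_+$ for almost every $r>0$, and

$$\dim_H\{r>0:\theta_\mu(r)\ge\theta\}\le\min(1,\gamma-\beta-\theta),\qquad0<\theta<\gamma-\beta.\tag{7}$$

*Theorem 4:* Let $(d+1)/2<\beta<d$. There is a radial $\mu\in\mathcal E_\beta$ with a density such that, for all $\alpha,Q>0$ and $\gamma\in(\beta,d)$, equality holds in (7) for every $\theta\in(0,\gamma-\beta)$, and

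$$\theta_\mu(r)=[\gamma-\beta-1]_+\quad\text{for almost every }r\in[1,2].$$

For example, take $d=4$, $\beta=2.6$, and $\gamma=3.9$. Then almost every point of the annulus $1\le|x|\le2$ is singular, although the signal and the errors are both radial.

## VI. DISCUSSION

For radial ordinary smooth errors, Theorems 1 and 2 give the exact range of poles that dimensionality reduction tolerates, and the exact worst-case loss outside that range.

Two questions remain open. First, for non-radial errors with $\beta<q$, Lemmas 1 and 2 bound the loss by $[\gamma-\beta]_+$, up to a logarithm, while Theorem 2 gives only $\kappa$. We do not know whether such errors can be less favorable than radial ones. Second, we have not determined the largest possible dimension in (7) when $\beta\le(d+1)/2$.

## APPENDIX: PROOFS

### A. PROOF OF THEOREM 1

The letters $\lambda$ and $\nu$ denote elements of $\{1,2,4,\dots\}$. Put $\varphi_1=\mathcal FK$ and $\varphi_\lambda(\xi)=\mathcal FK(\xi/\lambda)-\mathcal FK(2\xi/\lambda)$ for $\lambda\ge2$. The latter is supported in $\lambda/2\le\rho\le2\lambda$. Define

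$$k_\lambda=\mathcal F^{-1}\big[\varphi_\lambda/\overline{\mathcal F\mu}\big],\qquad L_{\lambda,r}=T_rk_\lambda,\qquad W=G_{d-\gamma}*\mu,$$

$$V_\lambda(r)=\int L_{\lambda,r}^2(y)\,[1+W(y)]\,dy.$$

The functions $L_{\lambda,r}$ are real, and $T_rL=\sum_{\lambda\le1/h}L_{\lambda,r}$. For $x\ge1$, let $\Lambda(x)$ equal $1$, $\log(2x)$, or $x^{\gamma-\beta}$ according as $\gamma<\beta$, $\gamma=\beta$, or $\gamma>\beta$.

*Lemma 1:* Let $\mu\in\mathcal E_\beta$. If $f$ is a radial density with $f\le Q(1+|x|^{-\gamma})$, then

$$\mathbb E\hat f(r)=(K_h*f)(r),\qquad\operatorname{Var}\hat f(r)\lesssim\frac1N\Big(\sum_{\lambda\le1/h}V_\lambda(r)^{1/2}\Big)^2.$$

The bias is $O(h^\alpha)$ uniformly over $\mathcal P_{\alpha,\gamma}(r,Q)$.

*Proof:* Fourier inversion gives

$$\mathbb E\hat f(r)=(2\pi)^{-d}\int\mathcal FK(h\xi)J(r\rho)\mathcal Ff(\xi)\,d\xi=(K_h*f)(r).$$

Since $f\lesssim1+G_{d-\gamma}$, we have $f*\mu\lesssim1+W$. The variance bound follows from Minkowski's inequality.

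The kernel $K$ has integral one, and its moments of positive order vanish. Let $|x|=r$. A Taylor expansion of $f$ on the ball $B(x,r/2)$ bounds the bias by $O(h^\alpha)$. The complement of the ball contributes $O(h^M)$, because $K$ is Schwartz and $\|f\|_1=1$. □

*Lemma 2:* For every $\mu\in\mathcal E_\beta$, locally uniformly in $r>0$,

$$\|L_{\lambda,r}\|_2^2\lesssim\lambda^{2\beta+1},\qquad V_\lambda(r)\lesssim\lambda^{2\beta+1}\Lambda(\lambda).$$

*Proof:* By the Plancherel identity and (3),

$$\|L_{\lambda,r}\|_2^2\lesssim\lambda^{2\beta}\int_0^{2\lambda}\langle r\rho\rangle^{-2q}\rho^{2q}\,d\rho\lesssim\lambda^{2\beta+1}.$$

Put $W_\lambda=W*K_{1/(4\lambda)}$. The Fourier transform of $L_{\lambda,r}^2$ is supported in $\rho\le4\lambda$, and $|\mathcal FW|\lesssim\langle\xi\rangle^{\gamma-\beta-d}$. Hence

$$\int L_{\lambda,r}^2W=\int L_{\lambda,r}^2W_\lambda,\qquad\|W_\lambda\|_\infty\lesssim\int_0^{8\lambda}\langle\rho\rangle^{\gamma-\beta-1}d\rho\lesssim\Lambda(\lambda).\tag{8}$$

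This proves the second bound. □

*Lemma 3:* If $\mu\in\mathcal E_\beta$ is radial and $\beta<q$, then $V_\lambda(r)\lesssim\lambda^{2\beta+1+\kappa}$.

*Proof:* We may assume that $\lambda$ is large. Put $\delta=q-\beta$, so that $\kappa=[\gamma-\beta-2\delta]_+$. We will show that

$$\sup_{|y|\ge r/2}|W_\lambda(y)|\lesssim\lambda^\kappa,\tag{9}$$

$$\int_{|y|\le r/2}L_{\lambda,r}^2\lesssim\lambda^{2\beta+1-2\delta}.\tag{10}$$

Since $\Lambda(\lambda)\lambda^{-2\delta}\lesssim\lambda^\kappa$, the lemma follows from these bounds, (8), and Lemma 2.

*Step 1: proof of (9).* We have

$$|G_{d-\gamma}*K_{1/(4\lambda)}(x)|\lesssim(|x|+1/\lambda)^{-\gamma}\le\lambda^\kappa|x|^{\kappa-\gamma},$$

and $0<\gamma-\kappa\le d-1-\beta<d-1$. As $W_\lambda$ is radial,

$$|W_\lambda(s)|=\Big|\int W_\lambda\,d\sigma_s\Big|\lesssim\lambda^\kappa\sup_z\int|x-z|^{\kappa-\gamma}\,d\sigma_s(x).$$

The supremum is bounded uniformly in $s\ge r/2$, because $\sigma_s(B(z,t))\lesssim t^{d-1}$.

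*Step 2: removing the distant part of $\mu$.* Let $\mu_1$ be the restriction of $\mu$ to the closed unit ball. Radial symmetry and (3) give $|\mathcal F\mu-\mathcal F\mu_1|\lesssim\rho^{-q}$. Since $\beta<q$, on the support of $\varphi_\lambda$ we have

$$|\mathcal F\mu_1|\asymp\lambda^{-\beta},\qquad\big|1/\mathcal F\mu-1/\mathcal F\mu_1\big|\lesssim\lambda^{2\beta-q}=\lambda^{\beta-\delta}.\tag{11}$$

*Step 3: derivatives of the remaining part.* For $0<t\le1$,

$$\mu(B(0,t))\lesssim\int e^{-|z|^2/(2t^2)}d\mu(z)\lesssim t^d\int e^{-t^2|\xi|^2/2}|\xi|^{-\beta}d\xi\lesssim t^\beta .$$

It follows that $\int|z|^{1/2-\beta}d\mu_1(z)<\infty$. Put $\delta_k=\min(\delta,k/2)$. For $|a|=k\ge1$ we have $\beta+\delta_k\le q$ and $k-\delta_k\ge1/2$. So (3) gives, on the support of $\varphi_\lambda$,

$$|\partial^a\mathcal F\mu_1|\lesssim\int|z|^k\langle\lambda z\rangle^{-q}d\mu_1\le\lambda^{-\beta-\delta_k}\int|z|^{k-\beta-\delta_k}d\mu_1\lesssim\lambda^{-\beta-\delta_k}.$$

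Since $\delta_{k+l}\le\delta_k+\delta_l$, the product and chain rules yield

$$|\partial^a(\varphi_\lambda/\mathcal F\mu_1)|\lesssim\lambda^{\beta-\delta_{|a|}}.\tag{12}$$

*Step 4: proof of (10).* Let $k'=\mathcal F^{-1}[\varphi_\lambda/\mathcal F\mu_1]$ and $g=|x|^{2p}k'$, where $p\ge\delta$ is an integer. By (11) and (12), the transforms of $k_\lambda-k'$ and $g$ are $O(\lambda^{\beta-\delta})$ and are supported in $\rho\asymp\lambda$. Both functions therefore have norm $O(\lambda^{\beta-\delta+1/2})$ in the Sobolev space $H^{-q}$.

Let $\zeta$ be a smooth function equal to $|x|^{-2p}$ for $|x|\ge r/2$. All its derivatives are bounded, so multiplication by $\zeta$ is bounded on $H^{-q}$. For $|y|\le r/2$, the value $T_rk'(y)$ involves $k'$ only on $|x|\ge r/2$. Hence

$$L_{\lambda,r}(y)=T_r(k_\lambda-k')(y)+T_r(\zeta g)(y),\qquad|y|\le r/2.$$

By (3), $T_r$ is bounded from $H^{-q}$ to $L_2$. This proves (10). □

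#### 1) PROOF OF THEOREM 1

Apply Lemma 1, using Lemma 2 when $\beta\ge q$ and Lemma 3 when $\beta<q$. The sum over $\lambda$ is geometric, so the risk is at most a constant times

$$h^{2\alpha}+N^{-1}h^{-(2\beta+1+\kappa)}.$$

When $\gamma=\beta\ge q$, the second term carries an extra factor $\log(2/h)$. In either case, the stated bandwidth gives $\Gamma_N$. □

*Remark:* If $\mu=G_\beta$, then $|k_\lambda(x)|\lesssim\lambda^{d+\beta}\langle\lambda x\rangle^{-M}$, so $L_{\lambda,r}=O(1)$ on $|y|\le r/2$. Also, $W=G_{d-\gamma+\beta}$ is a probability density that is bounded on $|y|\ge r/2$. Thus $V_\lambda(r)\lesssim\lambda^{2\beta+1}$, and Lemma 1 gives the univariate rate.

### B. PROOF OF THEOREM 2

*Lemma 4:* Let $0<h\le1$. Suppose that $\Phi$ is smooth, is supported in $[1/h,2/h]$, and satisfies $|\Phi^{(k)}|\le C_kB$ for all $k\ge0$. Then $g=\mathcal F^{-1}[\Phi(|\cdot|)]$ satisfies

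$$|g^{(k)}(s)|\lesssim Bh^{q-d-k}(h+s)^{-q}\langle s\rangle^{-M}.$$

*Proof:* For $M=0$, differentiate (2) and use (3). The transform of $s^{2p}g$ is $(-\partial_\rho^2-2q\rho^{-1}\partial_\rho)^p\Phi$, which satisfies the same hypothesis as $\Phi$. Apply the case $M=0$ to it, and use the product rule for $s\ge1$. □

The null hypothesis is

$$f_0(x)=c_0|x|^{-\gamma}\langle x\rangle^{-d}+c_1S^{-d}\phi(x/S),$$

where $\phi$ is the standard normal density and $c_1\in(0,1)$ makes the integral one. For small $c_0$ and large $S$, we have $f_0\in\mathcal P_{\alpha,\gamma}(r,Q/2)$, and also $f_0\in\mathcal H_\alpha(Q/2)$ when $\gamma=d-1$. Since $f_0\gtrsim\langle x\rangle^{-2d}$, we have $f_0*\mu\gtrsim\langle y\rangle^{-2d}$.

We perturb $f_0$ by real radial Schwartz functions $u=u_h$ that satisfy, for small $h$:

(L1) $\int u=0$ and $|u(r)|\gtrsim1$.

(L2) $|u^{(k)}(s)|\lesssim h^{-k}(h+s)^{-\gamma}\langle s\rangle^{-M}$ for all $k\ge0$.

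Since $M$ is arbitrary, it suffices to verify (L2) with any exponent in $[0,\gamma]$ in place of $\gamma$. Put

$$I(u)=\int\frac{(u*\mu)^2}{f_0*\mu}.$$

*Lemma 5:* Under (L1) and (L2), $R_N(\mu,r)\gtrsim h^{2\alpha}$ whenever $Nh^{2\alpha}I(u)\lesssim1$. For $\gamma=d-1$, the same holds over $\mathcal H_\alpha(Q)$.

*Proof:* Let $f_1=f_0+ch^\alpha u$ with $c$ small. By (L2), $|f_1-f_0|\le f_0$. Hence $f_1$ is a density bounded by $Q(1+|x|^{-\gamma})$.

A function whose $k$th derivative is $O(h^{\alpha-k})$ for all $k\le\lceil\alpha\rceil$ has bounded $C^\alpha$ norm, as one sees by separating increments below and above $h$. This applies to $h^\alpha u$ on $[r/2,2r]$, so $f_1\in\mathcal P_{\alpha,\gamma}(r,Q)$. For $\gamma=d-1$, it also applies to $h^\alpha s^{d-1}u(s)$ on $(0,\infty)$, because

$$|(s^{d-1}u)^{(k)}|\lesssim\sum_{l\le\min(k,d-1)}s^{d-1-l}h^{l-k}(h+s)^{1-d}\lesssim h^{-k}.$$

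Thus $f_1\in\mathcal H_\alpha(Q)$ in that case.

Finally, $|f_1(r)-f_0(r)|\gtrsim h^\alpha$ and $\chi^2(f_1*\mu,f_0*\mu)=c^2h^{2\alpha}I(u)\lesssim1/N$. The $\chi^2$ divergence between the laws of the two samples is therefore bounded. Le Cam's two-point bound [17, Thm. 2.2] then bounds the risk below by a constant times $|f_1(r)-f_0(r)|^2$. □

*Lemma 6:* Suppose that $\beta\le\gamma$, that $\mu\ge cG_\beta$ for some $c>0$, and that for some $\delta\ge0$,

$$|(u*\mu)(y)|\lesssim h^{\beta-q-\delta}\langle y/h\rangle^{-M}.\tag{13}$$

Then $I(u)\lesssim h^{2\beta+1-2\delta}/\Lambda(1/h)$.

*Proof:* For $|y|\le1/2$,

$$(f_0*\mu)(y)\gtrsim\int_{|y|\le|z|\le1}|z|^{-\gamma}|z|^{\beta-d}dz\asymp\Lambda(1/|y|)\gtrsim\Lambda(1/h)\langle y/h\rangle^{-d}.$$

This region contributes $O(h^{2\beta-2q-2\delta+d}/\Lambda(1/h))$ to $I(u)$, and $d-2q=1$. The region $|y|>1/2$ contributes $O(h^M)$, since $f_0*\mu\gtrsim\langle y\rangle^{-2d}$. □

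Fix a nonzero $\psi\in C_c^\infty(1,2)$ with $0\le\psi\le1$, and put $\Psi=\mathcal F^{-1}[\psi(|\cdot|)]$. By (5),

$$h\int_0^\infty\psi(h\rho)J(r\rho)^2\rho^{2q}\,d\rho\asymp1,\qquad h\to0.\tag{14}$$

Since $\Psi$ is Schwartz, the function

$$u_0=h^{-q-\delta}\Psi(\cdot/h)\tag{15}$$

satisfies (L2) whenever $q+\delta\le\gamma$, and $u_0(r)=O(h^M)$.

#### 1) PROOF OF THEOREM 2

Write $\mu=\mu_{r,b}$ and $\delta=q+b-\beta\ge0$. Then

$$\mathcal F\mu=(1-\tau)\langle\rho\rangle^{-\beta}[1+e(\rho)],\qquad e(\rho)=\frac{\tau}{1-\tau}J(r\rho)\langle\rho\rangle^{q-\delta}.$$

By (3), $|e^{(k)}(\rho)|\lesssim\tau\langle\rho\rangle^{-\delta}$ uniformly in $\tau\le1/2$. For small $\tau$ we have $|e|\le1/2$, so $\mu\in\mathcal E_\beta$.

*Case 1: $\gamma\ge\beta+2\delta$.* Here $\gamma\ge q+\delta$, because $\beta+\delta=q+b$. Define $u$ by

$$\mathcal Fu=h^{d-q-\delta}\,\frac{\psi(h\rho)}{1+e(\rho)}.$$

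Then $\int u=0$ and $u=u_0-u_1$, where $u_0$ is given by (15) and $\mathcal Fu_1=h^{d-q-\delta}\psi(h\rho)e/(1+e)$. Lemma 4 with $B=h^{d-q}$ gives (L2) for $u_1$, and hence for $u$. By (2),

$$u_1(r)=\frac{c_d\tau}{1-\tau}\,h^{d-q-\delta}\int_0^\infty\psi(h\rho)\frac{J(r\rho)^2\langle\rho\rangle^{q-\delta}}{1+e(\rho)}\,\rho^{2q}\,d\rho .$$

The integrand is nonnegative, so (14) gives $u_1(r)\gtrsim h^{d-2q-1}=1$. This proves (L1).

The factor $1+e$ cancels in the transform of the observed perturbation:

$$\mathcal F(u*\mu)=(1-\tau)h^{d-q-\delta}\psi(h\rho)\langle\rho\rangle^{-\beta}.$$

Rescaling gives (13). By Lemmas 5 and 6, $R_N(\mu,r)\gtrsim h^{2\alpha}$ whenever

$$Nh^{2\alpha+2\beta+1-2\delta}\lesssim\Lambda(1/h).$$

In (a), $\beta+2\delta=\max(\beta,d-1-\beta)$, and we may take $h^{2\alpha}=\Gamma_N$. In (b), $\gamma-\beta-2\delta=\kappa-2b>0$, so Case 1 applies and gives the stated bound.

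*Case 2: $\gamma<\beta+2\delta$.* This occurs only in (a), and $\Gamma_N$ is then the univariate rate. As in [1], we use a generalized translate,

$$u=h^{1-d}T_r[\Psi(\cdot/h)],\qquad\mathcal Fu=h\psi(h\rho)J(r\rho).$$

Condition (L1) follows from (2) and (14). Since $\sigma_r(B(x,t))\lesssim t^{d-1}$, we have $|u^{(k)}(s)|\lesssim h^{-k}\langle(s-r)/h\rangle^{-M}$, which gives (L2).

All partial derivatives of $\mathcal Fu\,\mathcal F\mu$ are $O(h^{1+q+\beta})$, and its support has volume $O(h^{-d})$. The Plancherel identity yields

$$I(u)\lesssim\int\langle y\rangle^{2d}(u*\mu)^2\,dy\lesssim h^{2\beta+1}.$$

Lemma 5 completes the proof. In both cases it also gives the statement for $\mathcal H_\alpha(Q)$. □

### C. PROOFS OF COROLLARIES 1 AND 2

Let $f\in\mathcal S_\alpha(Q)$. Since $\alpha>1/2$, we can choose $\gamma\in(0,q)$ with $\gamma>q+1/2-\alpha$. By (3) and the Cauchy–Schwarz inequality, (2) converges absolutely for $s>0$ and defines the continuous version of $f$. The same argument gives

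$$f(s)\lesssim1+s^{-\gamma}\int_1^\infty|\mathcal Ff(\rho)|\rho^{2q-\gamma}d\rho\lesssim1+s^{-\gamma},$$

$$|(K_h*f)(r)-f(r)|\lesssim\int_{1/h}^\infty|\mathcal Ff(\rho)|\rho^q\,d\rho\lesssim h^{\alpha-1/2}.$$

As $\gamma<q$, we have $\kappa=0$, and the logarithmic case does not occur. Lemmas 1–3 bound the variance by a constant times $N^{-1}h^{-2\beta-1}$. This proves Corollary 1.

The density of $|X|$ is a constant multiple of $s^{d-1}f(s)$. Hence $\mathcal H_\alpha(Q)\subset\mathcal P_{\alpha,d-1}(r,Q')$ for some $Q'$. Corollary 2 follows from Theorems 1 and 2(a) with $\kappa=[\min(\beta,d-1-\beta)]_+$. □

### D. PROOF OF THEOREM 3

*Lemma 7:* Let $\mu\in\mathcal E_\beta$ be radial, $\beta<\gamma$, and $0<t\le1$. Let $\omega$ be a finite measure with compact support in $(0,\infty)$ such that $\omega([x,x+s])\lesssim s^t$ for all $x$ and $s>0$. Then

$$\int V_\lambda(r)\,d\omega(r)\lesssim\lambda^{2\beta+1+[\gamma-\beta-t]_+}\log^2(2\lambda).$$

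*Proof:* By Lemma 2, it suffices to treat $\int L_{\lambda,r}^2W$ for $\lambda\ge2$. On the real line, define

$$\ell(x)=\int_{\lambda/2}^{2\lambda}\frac{e^{i\rho x}}{\mathcal F\mu(\rho)}\,d\rho,\qquad P=\big(|\ell|*\lambda\langle\lambda\,\cdot\rangle^{-2}\big)^2.$$

The function $P$ is even, and $\|P\|_1\lesssim\|\ell\|_2^2\lesssim\lambda^{2\beta+1}$.

By (2) and (4), $L_{\lambda,r}(s)$ is a sum of four integrals of the form

$$\int\frac{e^{i\rho(\pm r\pm s)}}{\mathcal F\mu(\rho)}B(\rho)\,d\rho,$$

where $B$ is supported in $[\lambda/2,2\lambda]$ and $|B^{(k)}|\lesssim s^{-q}\lambda^{-k}$. Each integral is the value at $\pm r\pm s$ of the convolution of $\ell$ with a kernel that is $O(s^{-q}\lambda\langle\lambda x\rangle^{-2})$. Therefore

$$s^{2q}L_{\lambda,r}(s)^2\lesssim P(r-s)+P(r+s).\tag{16}$$

Decompose $W_\lambda=\sum_{\nu\le4\lambda}W^\nu$, where $\mathcal FW^\nu=\varphi_\nu\mathcal FW$. Let $w_\nu$ be the restriction of $W^\nu$ to a line through the origin. By (8) and (16),

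$$\int L_{\lambda,r}^2W\lesssim\sum_{\nu\le4\lambda}(P*|w_\nu|)(r).\tag{17}$$

On $\mathbb R^d$, we have

$$\|W^\nu\|_\infty\lesssim\nu^{\gamma-\beta},\qquad\|W^\nu\|_2\lesssim\nu^{\gamma-\beta-d/2},\qquad\|W^\nu\|_1\lesssim1.$$

Using these on $(0,1/\nu)$, $(1/\nu,\nu)$, and $(\nu,\infty)$, respectively, we obtain

$$\|w_\nu\|_1\lesssim\nu^{\gamma-\beta-1}+\nu^{\gamma-\beta-d/2}\Big(\int_{1/\nu}^{\nu}s^{-2q}ds\Big)^{1/2}+\nu^{-2q}\lesssim\nu^{\gamma-\beta-1}\log(2\nu).$$

The one-dimensional spectrum of $w_\nu$ lies in $[-2\nu,2\nu]$. Thus $w_\nu$ is unchanged by convolution with a suitable Schwartz kernel at scale $1/\nu$, and

$$\sup_x\int|w_\nu(r-x)|\,d\omega(r)\lesssim\nu^{1-t}\|w_\nu\|_1\lesssim\nu^{\gamma-\beta-t}\log(2\nu).$$

Integrating (17) against $\omega$ and summing over $\nu$ proves the lemma. □

#### 1) PROOF OF THEOREM 3

For $\theta'>0$, let $E_{\theta'}$ be the Borel set of radii at which $\sum_\lambda\lambda^{-2\beta-1-\theta'}V_\lambda(r)$ diverges. By Lemma 1, $\theta_\mu(r)\le\theta'$ outside $E_{\theta'}$. By Lemma 7, $\omega(E_{\theta'})=0$ whenever $\theta'>[\gamma-\beta-t]_+$. Taking $t=1$ and Lebesgue measure on compact intervals gives the almost everywhere bound.

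For (7), we may assume that $\gamma-\beta-\theta<1$. Choose $t\in(\gamma-\beta-\theta,1)$ and $\theta'\in([\gamma-\beta-t]_+,\theta)$. Frostman's lemma [18, Thm. 8.8] states that a Borel set of dimension greater than $t$ contains the compact support of a nonzero finite measure with $\omega([x,x+s])\lesssim s^t$. Hence $\dim_HE_{\theta'}\le t$. Since $\{\theta_\mu\ge\theta\}\subset E_{\theta'}$, letting $t$ decrease to $\gamma-\beta-\theta$ proves (7). □

### E. PROOF OF THEOREM 4

We prescribe the inverse filter $1/\mathcal F\mu$ so that it couples the origin to many spheres at each scale.

Let $h_j=2^{-j}$ for $j\ge0$. Let $(t_j)$ be a sequence of rationals in $(0,1]$ in which each such rational occurs infinitely often. For a large constant $D\ge2$, put

$$m_j=\lceil h_j^{-t_j}/D\rceil,\qquad r_{jl}=1+l/m_j,\quad0\le l<m_j .$$

When $h_j\le1/D$, the spacing of these points is at least $Dh_j/2$.

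The Rudin–Shapiro signs $\eta_l=\pm1$ satisfy $|\sum_{l<m}\eta_le^{ilx}|\le5\sqrt m$ for all $m$ and $x$ [19]. Hence

$$P_j(\rho)=m_j^{-1/2}\sum_{l<m_j}\eta_l\cos(r_{jl}\rho-q\pi/2)$$

is bounded by $5$. Its frequencies lie in $[-2,2]$, so Bernstein's inequality gives $|P_j^{(k)}|\le5\cdot2^k$. For $0<\tau\le1/10$, let

$$e_j(\rho)=\tau\psi(h_j\rho)P_j(\rho),\qquad e=\sum_je_j.$$

The summands have disjoint supports. Finally, let $g=(G_\beta+\Pi)/2$, where $\Pi\asymp\langle x\rangle^{-d-1}$ is the Cauchy density with $\mathcal F\Pi=\exp(-\rho)$.

*Lemma 8:* Let $(d+1)/2<\beta<d$. For small $\tau$, there is a radial probability density $\mu\ge G_\beta/4$ with $\mathcal F\mu=\mathcal Fg/(1+e)$. In particular, $\mu\in\mathcal E_\beta$.

*Proof:* Let $g_j=\mathcal F^{-1}[\mathcal Fg\,e_j/(1+e_j)]$. Lemma 4 with $B=\tau h_j^\beta$ gives, with constants independent of $\tau$,

$$\sum_j|g_j(s)|\lesssim\tau\langle s\rangle^{-M}\sum_jh_j^{\beta+q-d}(h_j+s)^{-q}\lesssim\tau s^{\beta-d}\langle s\rangle^{-M}.$$

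The last step uses $0<d-\beta<q$. On the other hand, $g(s)\gtrsim s^{\beta-d}\langle s\rangle^{-\beta-1}$. So $\mu=g-\sum_jg_j$ satisfies $\mu\ge g/2$ for small $\tau$. The series converges in $L_1$, which gives the stated transform, and $\mathcal F\mu(0)=1$. □

For rational $t\in(0,1]$, let $A_t$ be the set of $r\in[1,2]$ such that $|r-r_{jl}|\le h_j/2$ for infinitely many pairs $(j,l)$ with $t_j=t$.

*Lemma 9:* Let $\mu$ be as in Lemma 8 and $\beta<\gamma<d$. If $D$ is large enough, depending only on $d$ and $\psi$, then $\theta_\mu(r)\ge\gamma-\beta-t$ for all $r\in A_t$.

*Proof:* Take a large $j$ with $t_j=t$ and $|r-r_{jl_0}|\le h_j/2$ for some $l_0$. Put $h=h_j$ and $\delta=t/2$, and define

$$\mathcal Fu=h^{d-q-\delta}\psi(h\rho)[1+e_j(\rho)].$$

Then $\int u=0$ and $\mathcal F(u*\mu)=h^{d-q-\delta}\psi(h\rho)\mathcal Fg$, so (13) holds. With $u_0$ as in (15), formula (2) gives

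$$u=u_0+c_d\,\tau\,h^{-\delta}m_j^{-1/2}\sum_{l<m_j}\eta_lv_l,$$

$$v_l(s)=h^{d-q}\int_0^\infty\psi^2(h\rho)\cos(r_{jl}\rho-q\pi/2)J(s\rho)\rho^{2q}\,d\rho .$$

Here $h^{-\delta}m_j^{-1/2}\asymp1$, and $q+\delta\le d/2<\gamma$.

Insert (4) into $v_l$. The resulting phases are $\pm(s\pm r_{jl})\rho$, and repeated integration by parts gives

$$|v_l^{(k)}(s)|\lesssim h^{-k}(h+s)^{-q}\big\langle(s-r_{jl})/h\big\rangle^{-M},\tag{18}$$

with constants independent of $D$. The points $r_{jl}$ lie in $[1,2]$ and are $h$-separated. Summing (18) over $l$ therefore proves (L2).

By (5), with one integration by parts for the term of frequency $r+r_{jl_0}$,

$$v_{l_0}(r)=\frac{c_d'}{2}\,r^{-q}\int_1^2\psi^2(\rho)\rho^q\cos\frac{(r-r_{jl_0})\rho}{h}\,d\rho+O(h).$$

The cosine is at least $\cos1$. So for small $h$, $v_{l_0}(r)$ exceeds a positive constant depending only on $d$ and $\psi$. By (18) and the spacing of the points, $\sum_{l\ne l_0}|v_l(r)|=O(D^{-2})$. This proves (L1) for large $D$.

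Lemmas 5 and 6 now give $R_N(\mu,r)\gtrsim h^{2\alpha}$ for

$$N=\big\lfloor h^{-(2\alpha+2\beta+1+\gamma-\beta-t)}\big\rfloor.$$

There are infinitely many admissible $j$, so the lemma follows. □

#### 1) PROOF OF THEOREM 4

We use the following case of the mass transference principle [20]. Let $0<t\le1$, and consider intervals with centers $x_i\in[1,2]$ and radii $s_i\to0$. If almost every point of $[1,2]$ lies within $s_i^t$ of $x_i$ for infinitely many $i$, then the points of $[1,2]$ that lie within $s_i$ of $x_i$ for infinitely many $i$ form a set of Hausdorff dimension at least $t$.

Fix a rational $t\in(0,1]$. When $t_j=t$, we have $(h_j/2)^t\ge1/(2Dm_j)$. For all large such $j$, the intervals of radius $(h_j/2)^t$ about the points $r_{jl}$ therefore cover at least the fraction $1/(2D)$ of any given subinterval of $[1,2]$. Their limsup set does the same, and so it has full measure by the Lebesgue density theorem. Consequently $\dim_HA_t\ge t$, and $A_1$ has full measure in $[1,2]$.

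Let $0<\theta<\gamma-\beta$. By Lemma 9, $A_t\subset\{\theta_\mu\ge\theta\}$ for every positive rational $t<\min(1,\gamma-\beta-\theta)$. This gives equality in (7). Lemma 9 with $t=1$ also gives $\theta_\mu\ge\gamma-\beta-1$ almost everywhere on $[1,2]$. Together with $\theta_\mu\ge0$ and Theorem 3, this proves the last assertion. □
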